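\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\XX}{\mathcal X}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\SO}{\mathscr S}
\newcommand{\WC}{\mathfrak W}
\newcommand{\BC}{\mathcal C}
\newcommand{\PW}{\mathrm W}
\newcommand{\pair}[2]{\langle{#1},{#2}\rangle}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\pinf}{{+}\infty}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cdom}{\operatorname{\overline{dom}}}
\newcommand{\intdom}{\operatorname{int}\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\zer}{\operatorname{zer}}
\setlist[enumerate,1]{label={\rm(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
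\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Bregman Forward-Backward Splitting\\
without Focusing and Interiority Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract.}
The convergence theorem of B\`ui and Combettes for forward-backward
splitting with variable Bregman distances in reflexive Banach spaces
assumes that the weak cluster points of the iterates are interior to the
domain of the kernel and that they solve the inclusion (focusing).
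We prove that the first assumption is always redundant. We also show
that the second one follows from the weak sequential continuity of the
gradients of the kernels, for a class of forward operators that includes
the cocoercive and the relatively smooth settings. Every bounded orbit
then converges weakly to a solution, on the full range of step sizes and
with no uniform convexity or smoothness of the kernels. Three
counterexamples delimit the results.

\section{Introduction}

In what follows, $\XX$ denotes a reflexive real Banach space and $\XX^*$
its dual. We study the following problem, formulated by B\`ui and
Combettes in \cite{Bui21} (the terminology is recalled in
Section~\ref{sec:21}).

\begin{problem}
\label{prob:1}
The data are maximally monotone operators $A$ and $B$ from $\XX$ to
$2^{\XX^*}$ and an essentially smooth function $f\in\Gamma_0(\XX)$. Write
\begin{equation}
U=\intdom f,\quad C=U\cap\dom A,\quad K=U\cap\cdom A,\quad
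\SO=U\cap\zer(A+B).
\end{equation}
It is assumed that $\SO\neq\varnothing$, that $B$ is single-valued on
$\intdom B\supset C$, and that, for some $\delta_1\in\left[0,1\right[$,
$\delta_2\in[0,1]$, and $\kappa\geq 0$,
\begin{multline}
\label{e:1}
(\forall x\in C)(\forall y\in C)(\forall z\in\SO)
(\forall y^*\in Ay)(\forall z^*\in Az)\\
\pair{y-x}{By-Bz}\leq\kappa D_f(x,y)+
\pair{y-z}{\delta_1(y^*-z^*)+\delta_2(By-Bz)}.
\end{multline}
A point in $\SO$ is sought.
\end{problem}

The method proposed in \cite{Bui21} uses step sizes
$(\gamma_n)_{n\in\NN}$ and convex kernels $(f_n)_{n\in\NN}$, subject to
the rules of Algorithm~\ref{a:1} below, and iterates
\begin{equation}
\label{e:2}
(\forall n\in\NN)\quad
x_{n+1}=(\nabla f_n+\gamma_nA)^{-1}\big(\nabla f_n(x_n)-\gamma_nBx_n\big).
\end{equation}
The main result of that paper \cite[Theorem~2.8]{Bui21} states that
$(x_n)_{n\in\NN}$ converges weakly to a point in $\SO$ under four
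hypotheses:
\begin{enumerate}[label={\rm(H\arabic*)},leftmargin=14mm]
\item\label{h:1}
$(x_n)_{n\in\NN}$ is bounded.
\item\label{h:2}
Its weak sequential cluster points lie in $U$.
\item\label{h:3}
The algorithm is \emph{focusing}. In view of
\cite[Proposition~2.5 and Definition~2.7]{Bui21}, this means that these
cluster points lie in $\zer(A+B)$.
\item\label{h:4}
$\SO$ is a singleton, or $(\nabla f_n)_{n\in\NN}$ has a weak sequential
continuity property, namely $\PW(C)$ in Definition~\ref{d:W}.
\end{enumerate}
Taken together, \ref{h:2} and \ref{h:3} postulate that the cluster points
are solutions. In infinite dimension, \ref{h:3} is verified in
\cite{Bui21} in four situations, each time by means of extra structure:
\begin{itemize}
\item
For the Bregman proximal point algorithm of \cite{Sico03}, where $B=0$
and $f_n\equiv f$, it is assumed that bounded sequences $(y_n)_{n\in\NN}$
in $U$ satisfy
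\begin{equation}
\label{e:3}
D_f(y_{n+1},y_n)\to 0\quad\Rightarrow\quad
\nabla f(y_{n+1})-\nabla f(y_n)\to 0.
\end{equation}
\item
For the variable metric method of \cite{Opti14}, $\XX$ is a Hilbert space
and the kernels are quadratic.
\item
For the Renaud--Cohen method \cite{Rena97}, $\XX$ is a Hilbert space and
$\nabla f$ is strongly monotone on $\dom A$ and Lipschitzian on bounded
sets.
\item
For the minimization method of \cite{Nguy17} (see also \cite{Baus17}),
$A$ and $B$ are subdifferentials, so that function values are available.
\end{itemize}
In the first three cases, the extra structure serves to show that the
residuals $\nabla f_n(x_n)-\nabla f_n(x_{n+1})$ vanish in norm. Recent
work on the convergence of Bregman iterates, such as
\cite{Chen26,Laud26}, is set in finite dimension, and we know of no weak
convergence theorem for \eqref{e:2} that supersedes
\cite[Theorem~2.8]{Bui21}.

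Our aim is to turn \ref{h:2} and \ref{h:3} into conclusions. We show that
\ref{h:2} can be deleted in all cases. To dispose of \ref{h:3}, we use the
following condition, which is satisfied in each of the four situations
above; see \cite[Proposition~2.1(iii)--(vi)]{Bui21}.

\begin{condition}
\label{c:R}
In Problem~\ref{prob:1}, either $\delta_2<1$, or $B=\partial\psi$ for some
$\psi\in\Gamma_0(\XX)$ such that $D_\psi\leq\kappa D_f$ on $C\times C$.
\end{condition}

If Condition~\ref{c:R} holds and the continuity property in \ref{h:4}
holds on $K$, which is the closure of $C$ in $U$, then
\emph{every bounded orbit of \eqref{e:2} converges weakly to a solution}.
The proof does not estimate the norm of the residuals. It rests on two
facts. First, weak sequential continuity of the gradients makes the
Bregman distances and the Jensen gaps of the kernels jointly weakly
sequentially lower semicontinuous. This keeps the cluster points inside
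$U$ and forces $x_{n+1}-x_n\weakly 0$. Second, for arbitrary kernels, a
bounded orbit such that $x_{n+1}-x_n\weakly 0$ is focusing. The second
fact is in the spirit of Bruck's Tauberian theorem for nonexpansive
operators in Hilbert spaces \cite{Bruc78}, although no nonexpansiveness
is available here.

Section~\ref{sec:2} contains these two facts and the main result,
Theorem~\ref{t:1}. In Section~\ref{sec:3}, we derive statements whose
hypotheses bear only on the data, treat strong convergence, and give the
counterexamples.

\section{Main results}
\label{sec:2}

\subsection{Notation and definitions}
\label{sec:21}

Our notation is that of \cite{Bui21}. We write $\pair{\cdot}{\cdot}$ for
the duality pairing, $\weakly$ and $\to$ for weak and strong convergence,
and $\WC(x_n)_{n\in\NN}$ for the set of weak sequential cluster points of
$(x_n)_{n\in\NN}$. The class of proper lower semicontinuous convex
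functions on $\XX$ is $\Gamma_0(\XX)$. A function $h\in\Gamma_0(\XX)$ is
supercoercive if $h(x)/\|x\|\to\pinf$ as $\|x\|\to\pinf$. It is
essentially smooth if $\partial h$ is locally bounded and single-valued on
its domain, and Legendre if, in addition, $\partial h^*$ is locally
bounded on its domain and $h$ is strictly convex on the convex subsets of
$\dom\partial h$ \cite{Ccm01}.

Let $h\in\Gamma_0(\XX)$ be G\^ateaux differentiable on
$\dom\nabla h=\intdom h\neq\varnothing$. Its Bregman distance is
$D_h(x,y)=h(x)-h(y)-\pair{x-y}{\nabla h(y)}$ if $y\in\intdom h$, and
$\pinf$ otherwise. For $x$, $y$, and $z$ in $\intdom h$,
\begin{equation}
\label{e:3p}
D_h(x,y)+D_h(y,z)-D_h(x,z)=\pair{x-y}{\nabla h(z)-\nabla h(y)}.
\end{equation}
Given $s\in\left]0,1\right[$ and $m=(1-s)x+sy$, the Jensen gap of $h$ is
\begin{align}
J^s_h(x,y)&=(1-s)h(x)+sh(y)-h(m)\nonumber\\
&=(1-s)D_h(x,m)+sD_h(y,m)=(1-s)D_h(x,y)-D_h(m,y),
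\label{e:J}
\end{align}
and we set $J_h=J_h^{1/2}$. It follows that
\begin{equation}
\label{e:JD}
0\leq\frac{J_h^s(x,y)}{1-s}\leq D_h(x,y)\quad\text{and}\quad
\lim_{s\uparrow 1}\frac{J_h^s(x,y)}{1-s}=D_h(x,y).
\end{equation}
Since the derivative of $t\mapsto h(x+t(y-x))$ is increasing,
\begin{equation}
\label{e:ray}
t\mapsto D_h\big(x,x+t(y-x)\big)\;\;\text{and}\;\;
t\mapsto J_h\big(x,x+t(y-x)\big)\;\;\text{are increasing on}\;[0,1].
\end{equation}
Let $Y\subset\intdom h$ be convex. We call $h$ uniformly convex on bounded
subsets of $Y$ if $J_h(u_n,v_n)\to 0$ $\Rightarrow$ $u_n-v_n\to 0$ for
bounded sequences in $Y$. We call it locally uniformly convex on $Y$ if
$J_h(u,v_n)\to 0$ $\Rightarrow$ $v_n\to u$ whenever $u$ and
$(v_n)_{n\in\NN}$ are in $Y$. Finally, for $\alpha>0$, $\BC_\alpha(f)$
consists of the functions $h\in\Gamma_0(\XX)$ with $\dom h=\dom f$ which
are G\^ateaux differentiable on $U$ and satisfy $D_h\geq\alpha D_f$. By
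\eqref{e:J}, they satisfy $J_h\geq\alpha J_f$ as well.

The following facts are known.

\begin{lemma}
\label{l:1}
Let $h\in\Gamma_0(\XX)$, and let $M$ and $N$ be maximally monotone
operators from $\XX$ to $2^{\XX^*}$.
\begin{enumerate}
\item\label{l:1i}
{\rm\cite{Phel93}} $h$ is locally Lipschitzian on $\intdom h$. If it is
G\^ateaux differentiable there, $\nabla h$ is locally bounded and
norm-to-weak continuous there.
\item\label{l:1ii}
{\rm\cite[Theorem~5.6 and Lemma~7.3]{Ccm01}} Let $h$ be essentially
smooth. Then $\dom\partial h=\intdom h$. For $y\in\intdom h$, the function
$D_h(\cdot,y)$ is coercive if $h$ is Legendre, and $D_h(y,\cdot)$ is
coercive if $h$ is supercoercive.
\item\label{l:1iii}
{\rm\cite{Rock69}, \cite[Theorem~3.11.12]{Zali02}} $M$ is locally bounded
on $\intdom M$, and $\cdom M$ and $\zer M$ are convex.
\item\label{l:1iv}
{\rm\cite[Theorem~1 and Proposition~2]{Rock70}} If
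$\dom M\cap\intdom N\neq\varnothing$, then $M+N$ is maximally monotone.
If $z\in\XX$ and $\pair{x-z}{x^*}\geq 0$ for every $(x,x^*)\in\gra M$ with
$\|x\|$ large enough, then $\zer M\neq\varnothing$.
\item\label{l:1v}
{\rm\cite[Lemma~5.31]{Livre1}} If sequences in $\left[0,\pinf\right[$
satisfy $\Delta_{n+1}\leq(1+\eta_n)\Delta_n-\theta_n$ and
$\sum_n\eta_n<\pinf$, then $(\Delta_n)_{n\in\NN}$ converges and
$\sum_n\theta_n<\pinf$.
\end{enumerate}
\end{lemma}

Thus, in Problem~\ref{prob:1}, $A+B$ is maximally monotone, $\SO$ and $K$
are convex, $\SO\subset C\subset K$, and $C$ is dense in $K$. Since $U$ is
open and convex, we also have
\begin{equation}
\label{e:seg}
(\forall z\in K)(\forall x\in\overline K)\quad\left[z,x\right[\subset K.
\end{equation}

\subsection{On the weak continuity of the kernels}

In this subsection, we work in the setting of Problem~\ref{prob:1}, with
$\alpha>0$ and $(f_n)_{n\in\NN}$ in $\BC_\alpha(f)$. We first record the
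Banach space form of \cite[Theorem~3.8(ii)]{BB97}. It involves strong
convergence.

\begin{lemma}
\label{l:2}
Let $z\in U$ and let $(y_n)_{n\in\NN}$ be a sequence in $U$ such that
$y_n\to y$ and $\sup_nD_f(z,y_n)<\pinf$. Then $y\in U$.
\end{lemma}
\begin{proof}
Choose $\rho>0$ such that $f(z+e)\leq f(z)+1$ whenever $\|e\|\leq\rho$.
For such $e$, we have
$0\leq D_f(z+e,y_n)\leq D_f(z,y_n)+1-\pair{e}{\nabla f(y_n)}$.
Hence $(\nabla f(y_n))_{n\in\NN}$ is bounded and has a weak sequential
cluster point $y^*$. Passing to the limit in the subgradient inequality
gives $y^*\in\partial f(y)$, and Lemma~\ref{l:1}\ref{l:1ii} yields
$y\in U$.
\end{proof}

\begin{definition}
\label{d:W}
Let $Y\subset K$. The sequence $(f_n)_{n\in\NN}$ has property $\PW(Y)$ if
some $g\in\Gamma_0(\XX)$, G\^ateaux differentiable on $\intdom g\supset Y$,
meets the following two requirements. First, $\nabla g$ is strictly
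monotone on $Y$. Second, for every strictly increasing sequence
$(k_n)_{n\in\NN}$ in $\NN$, every sequence $(y_n)_{n\in\NN}$ in $C$, and
every $y\in Y$,
\begin{equation}
y_n\weakly y\quad\Rightarrow\quad\nabla f_{k_n}(y_n)\weakly\nabla g(y).
\end{equation}
\end{definition}

Clearly, $\PW(K)\Rightarrow\PW(C)\Rightarrow\PW(\SO)$. If $f_n\equiv f$ and
$\nabla f$ is strictly monotone and weakly sequentially continuous on $K$,
then $\PW(K)$ holds with $g=f$. The next proposition is the first of the
two facts announced in the Introduction. The device of integrating a
weakly continuous gradient along segments is borrowed from the study of
Opial's property; see \cite{Goss72}.

\begin{proposition}
\label{p:lsc}
Let $Y\subset K$ be convex and suppose that $\PW(Y)$ holds with the
function $g$. Let $(k_n)_{n\in\NN}$ be strictly increasing, and let
$(u_n)_{n\in\NN}$ and $(v_n)_{n\in\NN}$ be sequences in $K$ such that
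$u_n\weakly u\in Y$ and $v_n\weakly v\in Y$. Then the following hold:
\begin{enumerate}
\item\label{p:lsci}
$\nabla f_{k_n}(u_n)\weakly\nabla g(u)$.
\item\label{p:lscii}
$(\forall s\in\left]0,1\right[)$
$\varliminf J^s_{f_{k_n}}(u_n,v_n)\geq J_g^s(u,v)$.
\item\label{p:lsciii}
$\varliminf D_{f_{k_n}}(u_n,v_n)\geq D_g(u,v)\geq\alpha D_f(u,v)$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:lsci}: Fix $e\in\XX$. By Lemma~\ref{l:1}\ref{l:1i} and the density
of $C$ in $K$, there are points $y_n\in C$ such that $y_n-u_n\to 0$ and
$\pair{e}{\nabla f_{k_n}(y_n)-\nabla f_{k_n}(u_n)}\to 0$. Since
$y_n\weakly u$, we obtain
$\pair{e}{\nabla f_{k_n}(u_n)}\to\pair{e}{\nabla g(u)}$.

\ref{p:lscii}: Fix $s$. Passing to a subsequence, we assume that the lower
limit is a limit. Let $T_n\subset K$ be the convex hull of
$\{u_n,v_n,u,v\}$. We claim that
\begin{equation}
\label{e:bd}
\varlimsup_{n\to\pinf}\;\sup_{y\in T_n}\|\nabla f_{k_n}(y)\|<\pinf.
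\end{equation}
Otherwise, along a subsequence, there are points $y_n\in T_n$ with
convergent barycentric weights such that
$\|\nabla f_{k_n}(y_n)\|\to\pinf$. They converge weakly to a point in
$[u,v]\subset Y$, which contradicts \ref{p:lsci}.

For $(r,\sigma,t)\in[0,1]^3$, set $p_n(r)=(1-r)u_n+rv_n$,
$p(r)=(1-r)u+rv$, $G(r)=g(p(r))$, and
\begin{equation}
\Phi_n(r,\sigma,t)=f_{k_n}\big((1-t)p_n(r)+tp(\sigma)\big)-f_{k_n}(u).
\end{equation}
These functions vanish at $(0,0,1)$ and, by \eqref{e:bd}, they are
equi-Lipschitzian for $n$ large. By the Arzel\`a--Ascoli theorem, we may
assume that they converge uniformly to a continuous function $\Phi$.

Fix $t\in\left]0,1\right[$. Then $\Phi(\cdot,\cdot,t)$ is convex, as a
limit of convex functions. Since
$(1-t)p_n(r)+tp(\tau)\weakly p((1-t)r+t\tau)\in Y$ for every
$\tau\in[0,1]$, it follows from \ref{p:lsci}, \eqref{e:bd}, and dominated
convergence that
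\begin{align}
\Phi(r,\sigma,t)-\Phi(r,0,t)
&=\lim\int_0^\sigma t\,
\big\langle v-u,\nabla f_{k_n}\big((1-t)p_n(r)+tp(\tau)\big)\big\rangle
\,d\tau\nonumber\\
&=G\big((1-t)r+t\sigma\big)-G\big((1-t)r\big).
\end{align}
Hence $c_t(r)=\Phi(r,\sigma,t)-G((1-t)r+t\sigma)$ does not depend on
$\sigma\in[0,1]$. Take an interval $[r_0,r_1]\subset[0,1]$ of length at
most $t$. For $r\in[r_0,r_1]$, the choice
$\sigma=(1-t)(r_1-r)/t\in[0,1]$ gives
\begin{equation}
c_t(r)=\Phi\big(r,(1-t)(r_1-r)/t,t\big)-G\big((1-t)r_1\big),
\end{equation}
which is a convex function of $r$. Being convex on every such interval,
$c_t$ is convex on $[0,1]$. Letting $t\downarrow 0$, we see that
$c=\Phi(\cdot,0,0)-G$ is convex. Consequently,
\begin{equation}
\lim J^s_{f_{k_n}}(u_n,v_n)-J_g^s(u,v)=(1-s)c(0)+sc(1)-c(s)\geq 0.
\end{equation}

\ref{p:lsciii}: By \eqref{e:JD} and \ref{p:lscii},
$\varliminf D_{f_{k_n}}(u_n,v_n)\geq J_g^s(u,v)/(1-s)$, and the right-hand
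side tends to $D_g(u,v)$ as $s\uparrow 1$. Next, the operators
$\nabla f_n-\alpha\nabla f$ are monotone on $U$. Applying \ref{p:lsci} to
constant sequences, we find that $\nabla g-\alpha\nabla f$ is monotone on
$Y$. Thus $g-\alpha f$ is convex on $[u,v]$, and therefore
$D_g(u,v)\geq\alpha D_f(u,v)$.
\end{proof}

For real-valued kernels, the limit function $g$ need not be postulated.

\begin{proposition}
\label{p:full}
Suppose that $\dom f=\XX$, that $f$ is strictly convex, that each
$\nabla f_n$ is weakly sequentially continuous, and that
$D_{f_{n+1}}\leq(1+\eta_n)D_{f_n}$ for every $n\in\NN$, where
$(\eta_n)_{n\in\NN}$ is a summable sequence in $\left[0,\pinf\right[$.
Then $(D_{f_n}(\cdot,0))_{n\in\NN}$ has property $\PW(K)$.
\end{proposition}
\begin{proof}
Set $\pi_n=\prod_{j\geq n}(1+\eta_j)$ and $g_n=\pi_nD_{f_n}(\cdot,0)$.
Then $\pi_n\to 1$, $g_n=D_{g_n}(\cdot,0)$, and
$\alpha D_f\leq D_{g_{n+1}}\leq D_{g_n}$. Hence $(g_n)_{n\in\NN}$ decreases
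to a convex function $g$, which is continuous since $0\leq g\leq g_0$. By
reflexivity and weak sequential continuity, $\nabla g_0$ is bounded on
bounded sets, and so is $g_0$. For $n\geq m$, the function $h=g_m-g_n$ is
convex and $0\leq h\leq g_m-g\leq g_0$. Thus, for $e$ and $y$ in $\XX$ and
$t>0$,
\begin{equation}
\pair{e}{\nabla g_m(y)-\nabla g_n(y)}\leq\frac{h(y+te)}{t}
\leq\frac{g_0(2y)+(g_m-g)(2te)}{2t}.
\end{equation}
Apply this to $\pm e$, taking first $t$ and then $m$ large. We find that
$(\pair{e}{\nabla g_n(\cdot)})_{n\in\NN}$ converges uniformly on bounded
sets. Its limit is therefore weakly sequentially continuous, and it is the
two-sided derivative of $g$ in the direction $e$. Hence $g$ is G\^ateaux
differentiable and $y_n\weakly y$ implies
$\pi_{k_n}^{-1}\nabla g_{k_n}(y_n)\weakly\nabla g(y)$. Lastly,
$D_g\geq\alpha D_f$ shows that $\nabla g$ is strictly monotone.
\end{proof}

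\subsection{Weak convergence of the forward-backward iterates}

The rules below are those of \cite[Algorithm~2.4]{Bui21}.

\begin{algorithm}
\label{a:1}
In the setting of Problem~\ref{prob:1}, fix $\alpha>0$, strictly positive
numbers $(\gamma_n)_{n\in\NN}$, and functions $(f_n)_{n\in\NN}$ in
$\BC_\alpha(f)$ such that:
\begin{enumerate}[label={\rm[\alph*]}]
\item\label{a:1a}
$\gamma=\inf_n\gamma_n>0$, $\sup_n\kappa\gamma_n\leq\alpha$, and
$\sup_n\delta_1\gamma_{n+1}/\gamma_n<1$.
\item\label{a:1b}
$(\forall n\in\NN)$ $D_{f_{n+1}}\leq(1+\eta_n)D_{f_n}$, where
$\eta_n\geq 0$ and $\sum_n\eta_n<\pinf$.
\item\label{a:1c}
Each $\nabla f_n$ is strictly monotone on $C$ and satisfies
$(\nabla f_n-\gamma_nB)(C)\subset\ran(\nabla f_n+\gamma_nA)$.
\end{enumerate}
Starting from $x_0\in C$, iterate \eqref{e:2}.
\end{algorithm}

By \ref{a:1c}, the orbit is well defined and lies in $C$
\cite[Proposition~2.5]{Bui21}. For Legendre kernels, \ref{a:1c} is
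essentially a consequence of \eqref{e:1}. The argument parallels the one
given in \cite[Theorem~3.9]{Bui21} for coercive minimization problems.

\begin{proposition}
\label{p:ran}
In Problem~\ref{prob:1}, let $f$ be Legendre, let $h\in\BC_\alpha(f)$, and
let $\lambda>0$ satisfy $\kappa\lambda\leq\alpha$. Suppose that
$\kappa\lambda<\alpha$ or that $f$ is supercoercive. Then $\nabla h$ is
strictly monotone on $U$ and
$(\nabla h-\lambda B)(C)\subset\ran(\nabla h+\lambda A)$.
\end{proposition}
\begin{proof}
Strict monotonicity follows from $D_h\geq\alpha D_f$. Fix $z\in\SO$. If
$(x,x^*)\in\gra\partial h$ and $s\in\left]0,1\right[$, then
$y_s=z+s(x-z)\in U$ and
\begin{equation}
\alpha D_f(z,y_s)\leq\pair{y_s-z}{\nabla h(y_s)-\nabla h(z)}
\leq s\pair{x-z}{x^*-\nabla h(z)}.
\end{equation}
Letting $s\uparrow 1$, we get $x\in U$ from Lemma~\ref{l:2}. Thus
$\nabla h=\partial h$ is maximally monotone. Now fix $y\in C$ and
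$y^*\in Ay$. By Lemma~\ref{l:1}\ref{l:1iv},
$M=\nabla h+\lambda A-\nabla h(y)+\lambda By$ is maximally monotone, and
its domain is $C$. Let $(x,x^*)\in\gra M$. Since $-Bz\in Az$, the
monotonicity of $A$ and $B$, \eqref{e:3p}, and \eqref{e:1} give
\begin{align}
\pair{x-z}{x^*}
&\geq D_h(z,x)+D_h(x,y)-D_h(z,y)+\lambda\pair{x-z}{By-Bz}\nonumber\\
&\geq\alpha D_f(z,x)+(\alpha-\kappa\lambda)D_f(x,y)-D_h(z,y)
-\lambda\delta_1\pair{y-z}{y^*+Bz}.
\end{align}
By Lemma~\ref{l:1}\ref{l:1ii}, this is positive for $\|x\|$ large. Hence
$M$ has a zero by Lemma~\ref{l:1}\ref{l:1iv}.
\end{proof}

Given an orbit of Algorithm~\ref{a:1} and $z\in\SO$, we choose
$x_0^*\in Ax_0$ and set, for every $n\in\NN$,
\begin{equation}
\label{e:abd}
\begin{cases}
x_{n+1}^*=\gamma_n^{-1}\big(\nabla f_n(x_n)-\nabla f_n(x_{n+1})\big)-Bx_n
\in Ax_{n+1}\\
a_n=\pair{x_n-z}{x_n^*+Bz}\geq 0\\
b_n=\pair{x_n-z}{Bx_n-Bz}\geq 0\\
d_n=D_{f_n}(z,x_n)-D_{f_n}(z,x_{n+1}).
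\end{cases}
\end{equation}
Item~\ref{p:1i} below is contained in the proof of
\cite[Proposition~2.5]{Bui21}, whose Lyapunov argument we recall.
Item~\ref{p:1iv} is what gives access to the extreme step sizes
$\kappa\gamma_n=\alpha$, at which that argument no longer controls
$D_{f_n}(x_{n+1},x_n)$.

\begin{proposition}
\label{p:1}
Let $(x_n)_{n\in\NN}$ be an orbit of Algorithm~\ref{a:1} and let
$z\in\SO$. Then the following hold:
\begin{enumerate}
\item\label{p:1i}
$(D_{f_n}(z,x_n))_{n\in\NN}$ converges, $a_n\to 0$, $d_n\to 0$, and
$(1-\kappa\gamma_n/\alpha)D_{f_n}(x_{n+1},x_n)\to 0$.
\item\label{p:1ii}
If Condition~\ref{c:R} holds, then $b_n\to 0$.
\item\label{p:1iii}
If $(x_{k_n})_{n\in\NN}$ is a bounded subsequence and
$x_{k_n+1}-x_{k_n}\to 0$, then $b_{k_n}\to 0$.
\item\label{p:1iv}
If Condition~\ref{c:R} holds or $\sup_n\kappa\gamma_n<\alpha$, then
$\alpha J_f(x_n,x_{n+1})\leq J_{f_n}(x_n,x_{n+1})\to 0$.
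\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{e:3p} and \eqref{e:abd},
\begin{align}
d_n&=D_{f_n}(x_{n+1},x_n)+\gamma_na_{n+1}
+\gamma_n\pair{x_{n+1}-z}{Bx_n-Bz}\label{e:E1}\\
&=D_{f_n}(x_{n+1},x_n)+\gamma_n(a_{n+1}+b_n)
-\gamma_n\pair{x_n-x_{n+1}}{Bx_n-Bz}.\label{e:E2}
\end{align}
By continuity, \eqref{e:1} remains valid for $x\in K$. Taking
$(y,y^*,z^*)=(x_n,x_n^*,-Bz)$, we obtain
\begin{equation}
\label{e:I}
(\forall x\in K)\quad\gamma_n\pair{x_n-x}{Bx_n-Bz}\leq
\frac{\kappa\gamma_n}{\alpha}D_{f_n}(x,x_n)
+\gamma_n(\delta_1a_n+\delta_2b_n).
\end{equation}

\ref{p:1i}: Take $\varepsilon\in\left]0,1\right[$ such that
$\delta_1\gamma_{n+1}\leq(1-\varepsilon)\gamma_n$ for every $n$. Set
$\Delta_n=D_{f_n}(z,x_n)+\delta_1\gamma_na_n$ and
\begin{equation}
\theta_n=(1-\kappa\gamma_n/\alpha)D_{f_n}(x_{n+1},x_n)
+\varepsilon\gamma_na_{n+1}+(1-\delta_2)\gamma_nb_n.
\end{equation}
Combining \eqref{e:E2} with \eqref{e:I} at $x=x_{n+1}$ gives
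$D_{f_n}(z,x_{n+1})+\delta_1\gamma_{n+1}a_{n+1}\leq\Delta_n-\theta_n$.
Hence $\Delta_{n+1}\leq(1+\eta_n)\Delta_n-\theta_n$ and, by
Lemma~\ref{l:1}\ref{l:1v}, $\theta_n\to 0$ and $(\Delta_n)_{n\in\NN}$ has a
finite limit $\ell$. In particular, $\gamma_na_{n+1}\to 0$, so that
$a_n\to 0$, $\delta_1\gamma_na_n\to 0$, and $D_{f_n}(z,x_n)\to\ell$.
Finally,
$(1+\eta_n)^{-1}D_{f_{n+1}}(z,x_{n+1})\leq D_{f_n}(z,x_{n+1})\leq\Delta_n$
shows that $d_n\to 0$.

\ref{p:1ii}: If $\delta_2<1$, this follows from $\theta_n\to 0$. In the
other case, $B=\nabla\psi$ on $\intdom\psi\supset C$ and
$\gamma_nD_\psi(x_{n+1},x_n)\leq D_{f_n}(x_{n+1},x_n)$. Expanding the last
term of \eqref{e:E1} by means of \eqref{e:3p} therefore gives
$d_n\geq\gamma(D_\psi(x_{n+1},z)+D_\psi(z,x_n))$. Hence
$b_n=D_\psi(x_n,z)+D_\psi(z,x_n)\to 0$.

\ref{p:1iii}: By Lemma~\ref{l:1}\ref{l:1iii}, there exist $\rho>0$ and
$\mu>0$ such that $\|e\|\leq\rho$ implies $z+e\in\intdom B$ and
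$\|B(z+e)-Bz\|\leq\mu$. For such $e$, the inequality
$\pair{x_n-z-e}{Bx_n-B(z+e)}\geq 0$ yields
$\pair{e}{Bx_n-Bz}\leq b_n+\mu(\|x_n-z\|+\rho)$. Taking the supremum over
$e$ and using \eqref{e:E2}, we get
\begin{equation}
b_n\leq\frac{|d_n|}{\gamma}+\frac{\|x_{n+1}-x_n\|}{\rho}
\big(b_n+\mu(\|x_n-z\|+\rho)\big),
\end{equation}
and the claim follows.

\ref{p:1iv}: If $\sup_n\kappa\gamma_n<\alpha$, use \ref{p:1i} and
\eqref{e:JD}. Otherwise, Condition~\ref{c:R} holds and $\kappa>0$, so that
$\gamma_n\leq\alpha/\kappa$. Apply \eqref{e:I} at
$m_n=(x_n+x_{n+1})/2\in K$. Together with \eqref{e:E2}, this gives
\begin{equation}
D_{f_n}(x_{n+1},x_n)\leq d_n+2\gamma_n\pair{x_n-m_n}{Bx_n-Bz}
\leq d_n+2D_{f_n}(m_n,x_n)+\frac{2\alpha}{\kappa}(a_n+b_n).
\end{equation}
By \eqref{e:J}, \ref{p:1i}, and \ref{p:1ii}, we conclude that
$2J_{f_n}(x_n,x_{n+1})\leq d_n+(2\alpha/\kappa)(a_n+b_n)\to 0$.
\end{proof}

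We come to the second fact. If the orbit lingers weakly near a point for
arbitrarily long stretches, that point is a zero of $A+B$. Nothing is
required of the kernels beyond the rules of Algorithm~\ref{a:1}, and the
point may lie on the boundary of $U$.

\begin{proposition}
\label{p:2}
Let $(x_n)_{n\in\NN}$ be an orbit of Algorithm~\ref{a:1}, let $x\in\XX$,
and let $(k_n)_{n\in\NN}$ be a strictly increasing sequence such that
$(\forall j\in\NN)$ $x_{k_n+j}\weakly x$. Suppose that
Condition~\ref{c:R} holds or that $(\forall j\in\NN)$
$x_{k_n+j+1}-x_{k_n+j}\to 0$. Then $x\in\zer(A+B)$.
\end{proposition}
\begin{proof}
Fix $z\in\SO$. By Proposition~\ref{p:1}\ref{p:1ii}--\ref{p:1iii},
$b_{k_n+j}\to 0$ for every $j$. Take $w\in\dom A\cap\dom B$, $u^*\in Aw$,
and $v^*\in Bw$, and set $\lambda=\pair{x-w}{u^*+v^*}$. Since $A+B$ is
maximally monotone, it is enough to prove that $\lambda\leq 0$. Suppose
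that $\lambda>0$. The monotonicity of $A$ and $B$ yields
\begin{equation}
\begin{cases}
\pair{x_{n+1}-w}{u^*+Bz}\leq a_{n+1}+\pair{z-w}{x_{n+1}^*+Bz}\\
\pair{x_n-w}{v^*-Bz}\leq b_n+\pair{z-w}{Bx_n-Bz}.
\end{cases}
\end{equation}
Set $\lambda_n=\pair{x_{n+1}-w}{u^*+Bz}+\pair{x_n-w}{v^*-Bz}-a_{n+1}-b_n$.
Adding the two inequalities, we obtain
\begin{equation}
\label{e:lam}
\gamma_n\lambda_n\leq\pair{z-w}{\nabla f_n(x_n)-\nabla f_n(x_{n+1})}.
\end{equation}
Moreover, $\lambda_{k_n+j}\to\lambda$ for every $j$. Now choose $\tau>0$ so
small that $e=\tau(w-z)$ satisfies $z\pm e\in U$, and set
$E_n=D_{f_n}(z+e,x_n)$. The identity
\begin{equation}
E_n+D_{f_n}(z-e,x_n)=2D_{f_n}(z,x_n)+D_{f_n}(z+e,z)+D_{f_n}(z-e,z),
\end{equation}
Proposition~\ref{p:1}\ref{p:1i}, and rule~\ref{a:1b} show that
$(E_n)_{n\in\NN}$ is bounded. On the other hand, by \eqref{e:lam},
\begin{equation}
E_n-D_{f_n}(z+e,x_{n+1})
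=d_n-\pair{e}{\nabla f_n(x_n)-\nabla f_n(x_{n+1})}
\geq d_n+\tau\gamma_n\lambda_n.
\end{equation}
Hence $E_{n+1}\leq(1+\eta_n)(E_n-d_n-\tau\gamma\lambda_n)$ whenever
$\lambda_n\geq 0$. It follows that the numbers
$\ell_j=\varlimsup_nE_{k_n+j}\in\left[0,\pinf\right[$ satisfy
$\ell_{j+1}\leq\ell_j-\tau\gamma\lambda$ for every $j\in\NN$, which is
impossible.
\end{proof}

Next, we keep the cluster points away from the boundary.

\begin{proposition}
\label{p:3}
Let $(x_n)_{n\in\NN}$ be an orbit of Algorithm~\ref{a:1}, let
$x\in\WC(x_n)_{n\in\NN}$, and let $z\in\SO$. Suppose that $\PW(Y)$ holds
for a convex set $Y\subset K$ which contains $z$ and $\left[z,x\right[$.
Then $x\in K$.
\end{proposition}
\begin{proof}
Say $x_{k_n}\weakly x$, and set $\mu=\sup_nD_{f_n}(z,x_n)<\pinf$. For
$s\in\left]0,1\right[$, the points $v_n=z+s(x_{k_n}-z)$ lie in $K$ and
converge weakly to $y_s=z+s(x-z)\in Y$. By
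Proposition~\ref{p:lsc}\ref{p:lsciii} and \eqref{e:ray},
\begin{equation}
\alpha D_f(z,y_s)\leq\varliminf D_{f_{k_n}}(z,v_n)
\leq\varliminf D_{f_{k_n}}(z,x_{k_n})\leq\mu.
\end{equation}
As $s\uparrow 1$, $y_s$ converges strongly to $x$, and Lemma~\ref{l:2}
gives $x\in U$. Since $\cdom A$ is closed and convex, it contains $x$ as
well.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{t:1}
Let $(x_n)_{n\in\NN}$ be a bounded orbit of Algorithm~\ref{a:1}. Then
$(x_n)_{n\in\NN}$ converges weakly to a point in $\SO$ in each of the
following cases:
\begin{enumerate}
\item\label{t:1i}
Condition~\ref{c:R} and property $\PW(K)$ hold.
\item\label{t:1ii}
$\SO$ is a singleton or $\PW(\SO)$ holds and, in addition, one of the
following is satisfied:
\begin{enumerate}[label={\rm[\alph*]},ref={\rm[\alph*]}]
\item\label{t:1a}
$\WC(x_n)_{n\in\NN}\subset\zer(A+B)$.
\item\label{t:1b}
Condition~\ref{c:R} holds and $x_{n+1}-x_n\weakly 0$.
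\item\label{t:1c}
$f$ is uniformly convex on bounded subsets of $K$, and either
Condition~\ref{c:R} holds or $\sup_n\kappa\gamma_n<\alpha$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\WC=\WC(x_n)_{n\in\NN}$. By reflexivity and the convexity of $K$,
$\varnothing\neq\WC\subset\overline K$, and it suffices to show that $\WC$
consists of a single point of $\SO$. Fix $z\in\SO$.

\ref{t:1ii}\ref{t:1a}: Let $x\in\WC$. By \eqref{e:seg} and the convexity
of $\zer(A+B)$, we have $\left[z,x\right[\subset\SO$. If $\SO$ is a
singleton, this forces $x=z$ and we are done. Otherwise,
Proposition~\ref{p:3} with $Y=\SO$ gives $x\in U$. Thus $\WC\subset\SO$,
and we conclude as in \cite{Bui21}. Let $y_1$ and $y_2$ be in $\WC$. By
\eqref{e:3p},
\begin{equation}
\pair{y_1-y_2}{\nabla f_n(x_n)-\nabla f_n(y_2)}
=D_{f_n}(y_1,y_2)+D_{f_n}(y_2,x_n)-D_{f_n}(y_1,x_n).
\end{equation}
The right-hand side converges, by rule~\ref{a:1b},
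Lemma~\ref{l:1}\ref{l:1v}, and Proposition~\ref{p:1}\ref{p:1i}. By
$\PW(\SO)$, the left-hand side tends to $0$ along a subsequence for which
$x_n\weakly y_2$, and to $\pair{y_1-y_2}{\nabla g(y_1)-\nabla g(y_2)}$
along one for which $x_n\weakly y_1$. Strict monotonicity yields
$y_1=y_2$.

\ref{t:1ii}\ref{t:1b}: If $x_{k_n}\weakly x$, then $x_{k_n+j}\weakly x$
for every $j$. Proposition~\ref{p:2} thus reduces this case to
\ref{t:1ii}\ref{t:1a}.

\ref{t:1ii}\ref{t:1c}: By Proposition~\ref{p:1}\ref{p:1iv},
$J_f(x_n,x_{n+1})\to 0$, and hence $x_{n+1}-x_n\to 0$. Again,
Proposition~\ref{p:2} reduces this case to \ref{t:1ii}\ref{t:1a}.

\ref{t:1i}: By \eqref{e:seg} and Proposition~\ref{p:3} with $Y=K$, we have
$\WC\subset K$. Suppose that $(x_{n+1}-x_n)_{n\in\NN}$ does not converge
weakly to $0$. Then, along some subsequence, $x_{k_n}\weakly u\in K$ and
$x_{k_n+1}\weakly v\in K$, with $u\neq v$. As $\nabla g$ is strictly
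monotone on $[u,v]\subset K$, Propositions~\ref{p:lsc}\ref{p:lscii} and
\ref{p:1}\ref{p:1iv} lead to the contradiction
\begin{equation}
0<J_g(u,v)\leq\varliminf J_{f_{k_n}}(x_{k_n},x_{k_n+1})=0.
\end{equation}
Hence $x_{n+1}-x_n\weakly 0$ and, since $\PW(K)\Rightarrow\PW(\SO)$, case
\ref{t:1ii}\ref{t:1b} applies.
\end{proof}

\begin{remark}
We compare Theorem~\ref{t:1} with \cite[Theorem~2.8]{Bui21}.
\begin{enumerate}
\item
Case \ref{t:1ii}\ref{t:1a} contains that theorem: \ref{h:2} is deleted and
$\PW(C)$ is weakened to $\PW(\SO)$.
\item
In cases \ref{t:1i} and \ref{t:1ii}\ref{t:1c}, both \ref{h:2} and
\ref{h:3} are deleted. The only assumption left on the orbit is
boundedness, which is necessary for weak convergence.
\item
Case \ref{t:1i} uses $\PW(K)$, whereas \cite{Bui21} uses $\PW(C)$. The two
coincide when $\dom A$ is closed, and the arguments by which $\PW(C)$ is
checked in \cite[Example~2.9 and Corollaries~3.2, 3.3, and 3.5]{Bui21} give
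$\PW(K)$. We do not know whether $\PW(C)$ suffices in general.
\item
By case \ref{t:1ii}\ref{t:1b}, under Condition~\ref{c:R} and \ref{h:4}, an
orbit converges weakly to a solution if and only if it is bounded and
$x_{n+1}-x_n\weakly 0$.
\end{enumerate}
\end{remark}

\section{Special cases and counterexamples}
\label{sec:3}

\subsection{Extending existing frameworks for monotone inclusions}

In the first corollary, the existence, the boundedness, and the
convergence of the orbit are all conclusions.

\begin{corollary}
\label{c:1}
In Problem~\ref{prob:1}, suppose that Condition~\ref{c:R} holds and that
$f$ is a supercoercive Legendre function. Let $(\gamma_n)_{n\in\NN}$ and
$(f_n)_{n\in\NN}$ in $\BC_\alpha(f)$ obey rules \ref{a:1a} and \ref{a:1b}
of Algorithm~\ref{a:1}. Suppose that each $\nabla f_n$ is weakly
sequentially continuous on $U$, and that $f_n\equiv f$ or $\dom f=\XX$.
Then, for every $x_0\in C$, the sequence \eqref{e:2} is well defined and
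converges weakly to a point in $\SO$.
\end{corollary}
\begin{proof}
Rule~\ref{a:1c} follows from Proposition~\ref{p:ran}. Boundedness follows
from Proposition~\ref{p:1}\ref{p:1i} and Lemma~\ref{l:1}\ref{l:1ii}. If
$f_n\equiv f$, then $\PW(K)$ holds with $g=f$. If $\dom f=\XX$, replace
$f_n$ by $D_{f_n}(\cdot,0)$. This changes neither the Bregman distances nor
the iterates, and Proposition~\ref{p:full} gives $\PW(K)$. Now apply
Theorem~\ref{t:1}\ref{t:1i}.
\end{proof}

Quadratic kernels yield the variable metric result
\cite[Corollary~3.3]{Bui21}. The choice $B=0$, $f_n\equiv f$, $\alpha=1$,
and $\kappa=\delta_1=\delta_2=0$ yields the following.

\begin{corollary}
\label{c:2}
Let $f\in\Gamma_0(\XX)$ be a supercoercive Legendre function whose
gradient is weakly sequentially continuous on $U=\intdom f$. Let $A$ be a
maximally monotone operator with a zero in $U$, let
$\inf_n\gamma_n>0$, and let $x_0\in U\cap\dom A$. Then the iterates
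$x_{n+1}=(\nabla f+\gamma_nA)^{-1}(\nabla f(x_n))$ converge weakly to a
point in $U\cap\zer A$.
\end{corollary}

This removes both \eqref{e:3} and the inclusion $\dom A\subset U$ from
\cite[Corollary~3.2]{Bui21}. The former is not implied by the remaining
assumptions, as we now show.

\begin{example}
On $\ell^2(\NN)$, with canonical basis $(e_k)_{k\in\NN}$, set
$f\colon(\xi_k)_{k\in\NN}\mapsto\sum_k\phi_k(\xi_k)$, where $\phi_k(0)=0$
and $\phi_k'(t)=t+\min\{1,(k+1)\max\{t-1,0\}\}$. Each $\phi_k'$ is
continuous and $|\phi_k'(t)|\leq 2|t|$. Hence $f$ is real-valued, strongly
convex, and G\^ateaux differentiable, and $\nabla f$ is weakly
sequentially continuous. Thus Corollary~\ref{c:2} applies. Now take a
bounded sequence with $y_{n+1}-y_n\to 0$ which, for every $k$, makes a step
from $e_k$ to $(1+1/(k+1))e_k$. Then $D_f(y_{n+1},y_n)\to 0$, whereas
$\|\nabla f(y_{n+1})-\nabla f(y_n)\|\geq 1$ infinitely often. Hence
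\eqref{e:3} fails.
\end{example}

Next, we free the Renaud--Cohen theorem \cite[Theorem~3.4]{Rena97}, in the
form \cite[Corollary~3.5]{Bui21}, from the Hilbertian structure and from
the Lipschitz assumption on $\nabla f$.

\begin{corollary}
Let $A\colon\XX\to 2^{\XX^*}$ and $B\colon\XX\to\XX^*$ be maximally
monotone, with $\zer(A+B)\neq\varnothing$. Let $\beta>0$ be such that
$\pair{x-y}{x^*-y^*}\geq\beta\|Bx-By\|^2$ for all $(x,x^*)$ and $(y,y^*)$
in $\gra(A+B)$. Let $f\colon\XX\to\RR$ be convex and Fr\'echet
differentiable, with $\nabla f$ $1$-strongly monotone on $\dom A$. Suppose
that $\zer(A+B)$ is a singleton or that $\nabla f$ is weakly sequentially
continuous. Then, for $\gamma\in\left]0,2\beta\right[$ and $x_0\in\dom A$,
the iterates
$x_{n+1}=(\nabla f+\gamma A)^{-1}(\nabla f(x_n)-\gamma Bx_n)$ converge
weakly to a zero of $A+B$.
\end{corollary}
\begin{proof}
By \cite[Proposition~2.1(iv)]{Bui21}, \eqref{e:1} holds with
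$\kappa=1/\gamma$ and $\delta_1=\delta_2=\gamma/(2\beta)<1$. The operator
$\nabla f+\gamma A$ is maximally and strongly monotone, and hence
surjective. We are therefore running Algorithm~\ref{a:1} with $\alpha=1$
and $f_n\equiv f$. By continuity, $\nabla f$ is $1$-strongly monotone on
the convex set $K$, so that $f$ is strongly convex there. The orbit is
thus bounded by Proposition~\ref{p:1}\ref{p:1i}, and
Theorem~\ref{t:1}\ref{t:1ii}\ref{t:1c} applies.
\end{proof}

\subsection{Strong convergence and the finite-dimensional case}

Since Proposition~\ref{p:2} concerns a single subsequence, one strong
cluster point can replace all of \ref{h:1}--\ref{h:4}.

\begin{theorem}
\label{t:2}
Let $(x_n)_{n\in\NN}$ be an orbit of Algorithm~\ref{a:1}. Suppose that $f$
is locally uniformly convex on $K$, and that Condition~\ref{c:R} holds or
$\sup_n\kappa\gamma_n<\alpha$. If a subsequence $(x_{k_n})_{n\in\NN}$
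converges strongly to a point $x$, then $x\in\SO$ and $x_n\to x$.
\end{theorem}
\begin{proof}
Proposition~\ref{p:1}\ref{p:1i} and Lemma~\ref{l:2} give $x\in K$. We
claim that $x_{k_n+1}\to x$. If not, then
$\|x_{k_n+1}-x_{k_n}\|\geq\rho$ along a further subsequence, where
$\rho>0$ may be taken so small that $f$ is Lipschitzian on the ball of
center $x$ and radius $2\rho$. Let
$y_n\in[x_{k_n},x_{k_n+1}]\subset K$ be at distance $\rho$ from $x_{k_n}$.
By \eqref{e:ray} and Proposition~\ref{p:1}\ref{p:1iv},
$J_f(x_{k_n},y_n)\to 0$. The Lipschitz property then gives
$J_f(x,y_n)\to 0$, and hence $y_n\to x$, a contradiction.

By induction, $x_{k_n+j}\to x$ for every $j$, and Proposition~\ref{p:2}
yields $x\in\SO$. Consequently, $(D_{f_n}(x,x_n))_{n\in\NN}$ converges. Its
limit is $0$ since, by rule~\ref{a:1b} and Lemma~\ref{l:1}\ref{l:1i},
$D_{f_{k_n}}(x,x_{k_n})\leq D_{f_0}(x,x_{k_n})\prod_j(1+\eta_j)\to 0$. It
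now follows from \eqref{e:JD} that $J_f(x,x_n)\to 0$, and therefore that
$x_n\to x$.
\end{proof}

\begin{corollary}
\label{c:fd}
Let $\XX$ be finite-dimensional and let $(x_n)_{n\in\NN}$ be an orbit of
Algorithm~\ref{a:1}. Suppose that $f$ is strictly convex on $K$, and that
Condition~\ref{c:R} holds or $\sup_n\kappa\gamma_n<\alpha$. Then either
$(x_n)_{n\in\NN}$ converges to a point in $\SO$ or $\|x_n\|\to\pinf$.
\end{corollary}
\begin{proof}
Let $x\in K$. For $\rho>0$ small, the set of points of $K$ at distance
$\rho$ from $x$ is compact, and $J_f(x,\cdot)$ is continuous and strictly
positive on it. By \eqref{e:ray}, $J_f(x,y)$ is thus bounded away from $0$
for $y\in K$ with $\|y-x\|\geq\rho$. Hence $f$ is locally uniformly convex
on $K$, and Theorem~\ref{t:2} applies unless $\|x_n\|\to\pinf$.
\end{proof}

If $\dom f^*$ is open, the orbit is bounded
\cite[Proposition~2.5(v)]{Bui21}. Corollary~\ref{c:fd} therefore removes
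from \cite[Corollary~3.6]{Bui21} the existence of a limit kernel and the
inclusion $K\subset\intdom B$. For $B=0$ and a fixed Legendre kernel with
$D_f(z,\cdot)$ coercive, convergence is known even in the presence of
relative errors \cite[Theorem~3.14]{Laud26}.

\subsection{Convex minimization}

In the convergence statement \cite[Theorem~3.9(i)]{Bui21}, hypothesis
\ref{h:2} can be dropped and the step sizes may reach $\alpha/\kappa$.

\begin{corollary}
In Problem~\ref{prob:1}, let $A=\partial\varphi$ and $B=\partial\psi$,
where $\varphi$ and $\psi$ are in $\Gamma_0(\XX)$, $F=\varphi+\psi$ is
coercive, and $D_\psi\leq\kappa D_f$ on $C\times C$. Suppose that $\SO$ is
a singleton or that $\PW(\SO)$ holds. Then every orbit of
Algorithm~\ref{a:1} converges weakly to a minimizer of $F$ that lies in
$U$.
\end{corollary}
\begin{proof}
Since $x_{n+1}^*\in\partial\varphi(x_{n+1})$, we have
\begin{align}
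F(x_{n+1})-F(x_n)
&\leq\pair{x_{n+1}-x_n}{x_{n+1}^*+Bx_n}+D_\psi(x_{n+1},x_n)\nonumber\\
&\leq(\kappa/\alpha-1/\gamma_n)D_{f_n}(x_{n+1},x_n)\leq 0.
\end{align}
By coercivity, the orbit is bounded. By maximality, $A+B=\partial F$.
Hence, for $z\in\SO$, $0\leq F(x_n)-F(z)\leq a_n+b_n\to 0$. The weak lower
semicontinuity of $F$ gives $\WC(x_n)_{n\in\NN}\subset\zer(A+B)$, and
Theorem~\ref{t:1}\ref{t:1ii}\ref{t:1a} applies.
\end{proof}

\subsection{Counterexamples}

We show that none of the three assumptions of Theorem~\ref{t:1}\ref{t:1i}
(Condition~\ref{c:R}, property $\PW(K)$, and boundedness) can be omitted.
In each example, $\XX$ is a Hilbert space, $f_n\equiv f$ is a real-valued
Legendre function, $\alpha=\gamma_n=1$, and $\kappa=\delta_1=0$. The rules
of Algorithm~\ref{a:1} are thus satisfied, by Proposition~\ref{p:ran}.

Without Condition~\ref{c:R}, the orbit may converge weakly to a point
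which is not a solution.

\begin{example}
Let $\XX=\RR\times\ell^2(\NN)$ and let $S\colon e_k\mapsto e_{k+1}$ be the
shift. Let $P$ be the closed convex cone of pairs $(\xi,y)$ such that
$y=(\upsilon_k)_{k\in\NN}$ has nonnegative entries and
$\sum_k\upsilon_k\leq\xi$. Let $A$ be the normal cone operator of $P$, and
set
\begin{equation}
B(\xi,y)=(\xi,y-Sy)\quad\text{and}\quad
f(\xi,y)=\frac12\Big(\xi^2+\sum_{k\in\NN}2^{-k}\upsilon_k^2
+\operatorname{dist}^2\big((\xi,y),P\big)\Big).
\end{equation}
The function $f$ is differentiable and strictly convex. Since
$\|y\|\leq\xi$ on $P$, it is also supercoercive, and hence Legendre. On
$K=C=P$, its gradient agrees with a bounded linear operator, so that
$\PW(K)$ holds. The inequality $\pair{(\xi,y)}{B(\xi,y)}\geq\xi^2$ shows
that the bounded linear operator $B$ is maximally monotone and that
$\SO=\{0\}$. For $(\xi,y)$ and $(\xi',y')$ in $P$, we have
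$\pair{(\xi,y)}{B(\xi',y')}\geq\xi\xi'-\|y\|\,\|y'\|\geq 0$. Thus
\eqref{e:1} holds with $\delta_2=1$.

Set $t_0=1$, $t_{n+1}=t_n/(1+2^{-n-1})$, and $x_n=t_n(1,e_n)\in P$. Then
\begin{equation}
\nabla f(x_n)-Bx_n-\nabla f(x_{n+1})
=t_{n+1}(-1,e_{n+1})-t_n(1-2^{-n})(0,e_n).
\end{equation}
This vector lies in the polar cone of $P$ and is orthogonal to $x_{n+1}$.
It therefore belongs to $Ax_{n+1}$, and $(x_n)_{n\in\NN}$ is an orbit.
However, $t_n\to t>0$ and $x_n\weakly(t,0)\notin\SO$.
\end{example}

Without $\PW(K)$, focusing may fail even if $B=0$ (so that we may take
$\delta_2=0$), $A$ is linear, and the solution is unique. In particular,
\ref{h:3} does not follow from \ref{h:1}, \ref{h:2}, and the first
alternative in \ref{h:4}.

\begin{example}
Let $\XX=\RR^2\times\ell^2(\mathbb Z)$. Let $T$ be the unitary operator
which rotates the first component by $\pi/2$ and acts as the shift
$e_k\mapsto e_{k+1}$ on the second. The bounded skew operator $A=T^{-1}-T$
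is maximally monotone, and $\zer A=\{0\}$ because $T^2$ has no nonzero
fixed point. Set $x_n=T^n((1,0),e_0)$ and $u_n=x_n+x_{n+1}$. Then
$u_n-u_{n+1}=Ax_{n+1}$. We shall construct a supercoercive Legendre
function $f$ of class $C^\infty$ such that $\nabla f(x_n)=u_n$ for every
$n\in\NN$. It will follow that $(x_n)_{n\in\NN}$ is a bounded orbit with
four weak cluster points, none of which is a zero of $A$.

For $m\geq-1$, set $\sigma_m=2^{-m}/100$. Define strictly convex functions
of $x=(\xi,y)$ by
\begin{equation}
h_{-1}(x)=\frac{3\|\xi\|^2+\|y\|^2+3}{4},\qquad
h_m(x)=\pair{x}{u_m}+\sigma_m\big(\|x-x_m\|^2-12\big)\quad(m\in\NN).
\end{equation}
We have $\pair{x_n}{u_m}=2$ if $m\in\{n-1,n\}$, and
$\pair{x_n}{u_m}\leq 1$ otherwise. Moreover, $\|x_n-x_m\|^2\leq 6$ and
$\|x_{n+1}-x_n\|^2=4$. Hence, for $n\in\NN$,
\begin{equation}
\label{e:dom}
m\neq n\quad\Rightarrow\quad h_m(x_n)+\sigma_m<2-12\sigma_n=h_n(x_n).
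\end{equation}
Indeed, the left-hand side equals $1.77$ if $m=-1$, equals $2-14\sigma_n$
if $m=n-1\geq 0$, and is less than $1$ otherwise.

We define $f$ as a smoothed maximum of the functions $h_m$. Let
$\chi\colon\RR\to\left[0,\pinf\right[$ be a convex $C^\infty$ function
which vanishes exactly on $\left]-\infty,-1\right]$ and satisfies
$\chi(0)=1$. Note that $\chi'>0$ wherever $\chi>0$. Set
\begin{equation}
H(x,t)=\sum_{m\geq-1}\chi\Big(\frac{h_m(x)-t}{\sigma_m}\Big)
\quad\text{on}\quad
\Omega=\big\{(x,t)\in\XX\times\RR~|~t>h_{-1}(x)-1/12\big\}.
\end{equation}
The functions $h_m$ are equi-Lipschitzian on bounded sets, $\sigma_m\to 0$,
and $\varlimsup_mh_m(x)\leq\sqrt2\|\xi\|\leq h_{-1}(x)-1/12$. The sum is
therefore locally finite on $\Omega$, and $H$ is convex and $C^\infty$.
For fixed $x$, $H(x,\cdot)$ is at least $1$ at $h_{-1}(x)$, vanishes for
large $t$, and has a strictly negative derivative wherever it is not zero.
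Hence the equation $H(x,t)=1$ has a unique solution $t=f(x)\geq h_{-1}(x)$.
The function $f$ is thus supercoercive, and it is $C^\infty$ by the
implicit function theorem.

Let $x\neq x'$ and let $(\bar x,\bar t)$ be the midpoint of $(x,f(x))$ and
$(x',f(x'))$. Every nonzero term of $H(\bar x,\bar t)$ is strictly less
than the average of the corresponding terms at the endpoints. Hence
$H(\bar x,\bar t)<1$, that is, $f(\bar x)<\bar t$. Thus $f$ is strictly
convex, and therefore Legendre. Finally, \eqref{e:dom} and local
finiteness give $H(x,h_n(x))=1$ for $x$ near $x_n$. Hence $f=h_n$ near
$x_n$, and $\nabla f(x_n)=u_n$.
\end{example}

Lastly, boundedness is not automatic, and the second alternative of
Corollary~\ref{c:fd} does occur.

\begin{example}
Let $\XX=\RR^2$, $f=\sqrt{1+\|\cdot\|^2}$, $B=0$, and $\delta_2=0$, so that
Condition~\ref{c:R} and $\PW(K)$ hold. Set $z=(0,-3)$ and, for $n\in\NN$,
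$x_n=(n+1,1)$ and
\begin{equation}
x_{n+1}^*=\nabla f(x_n)-\nabla f(x_{n+1})
=\int_{n+1}^{n+2}\frac{(-2,s)}{(2+s^2)^{3/2}}\,ds.
\end{equation}
The points $x_n$ lie on a horizontal line, and the first coordinate of
$x_{n+1}^*$ increases with $n$. Furthermore,
\begin{equation}
\pair{x_{n+1}-z}{x_{n+1}^*}
=\int_{n+1}^{n+2}\frac{4s-2(n+2)}{(2+s^2)^{3/2}}\,ds\geq 0.
\end{equation}
Hence $\{(z,0)\}\cup\{(x_{n+1},x_{n+1}^*)\}_{n\in\NN}$ is a monotone set.
Let $A$ be a maximally monotone extension of it. Then $z\in\SO$ and
$(x_n)_{n\in\NN}$ is an orbit, but $\|x_n\|\to\pinf$.
\end{example}

\end{document}
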